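\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How many matched controls are needed to detect an additive gene (G)-environment (E) interaction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive interaction can be tested in case-control data without a model for disease risk, provided that the distribution of the exposures given covariates is correctly modeled. We ask whether individual matching can remove this second requirement, allowing main effects and the G-E association to vary freely between matched sets. The answer depends sharply on the number of controls per case. For two binary exposures, matched pairs can never refute additivity. With two controls and harmful exposures, a relative excess risk due to interaction (RERI) above one is always detectable, whereas any value below one can be masked exactly. With three controls there is an exact and optimal sign test of a null RERI. We extend this to any log-linear model for the exposures: at or above a critical number of controls an exact test exists, and below it the sign of the interaction is not identified. For the $k$-way interaction of binary exposures with pairwise dependence, $4\lceil (k+1)/4\rceil-1$ controls are necessary. This number suffices for every $k$ if and only if Hadamard's conjecture is true. For $k$ jointly normal exposures, a nontrivial test with constant type 1 error rate exists if and only if there are at least $k+1$ controls.
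\end{abstract}

\section{Introduction}

Tests of additive gene (G)-environment (E) interaction in case-control studies usually evaluate the relative excess risk due to interaction (RERI) from a logistic regression, sometimes exploiting G-E independence \cite{han,liu}. In matched studies the regression is fitted by conditional likelihood \cite{breslow}. This leaves the baseline risk of each matched set free, but takes relative risks to be common to all sets, or to follow a specified model. Skrondal \cite{skrondal} pointed out that additive risks typically produce relative risks that vary with covariates. Tchetgen Tchetgen, Shi, Sofer and Wong \cite{tt}, in work related to \cite{vansteelandt}, therefore dispensed with the outcome regression. Their test instead needs correct models for how each exposure, and the odds ratio between exposures, depends on covariates. Such models are hard to supply when the covariate is a family or a neighborhood.

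In this paper we ask whether matched controls can take the place of these models, and how many are needed. The question comes from the form of the statistic in \cite{tt}, which is a contrast divided by the exposure distribution. Conditioning within a matched set replaces the unknown distribution by a known one. The division remains possible only if the known distribution is positive wherever the contrast is nonzero. We show that, for discrete exposures, this is an obstruction to every method: when matched sets are too small to meet the condition, synergy, additivity and antagonism can generate identical data. We then compute the critical size. One consequence is that G-E independence, which improves power in \cite{han,tt}, can decide whether a matched study admits a test at all.

Several ingredients are classical. Conditioning on a complete sufficient statistic is the standard route to exact tests \cite{lehmann}, and our search for moments free of stratum parameters is in the spirit of functional differencing \cite{bonhomme}. The closest conditioning argument in genetic epidemiology is that of \cite{chatterjee}, who use G-E independence within matched families together with a common relative risk model. To our knowledge, the thresholds and impossibility results below, which concern dependent exposures and unrestricted main effects, are new. Proofs are collected in the Appendix.

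\section{Testing additive interaction in matched sets}

\subsection{Sampling model}

Let $A$ denote the vector of exposures, for now taking values in a finite set. A \emph{stratum} is a pair $(f,\mu)$, where $f>0$ is the distribution of $A$ and $\mu(a)>0$ is the risk of disease at $A=a$. Write $\langle f,\mu\rangle=\sum_a f(a)\mu(a)$. A matched set consists of a case with exposure $A^0$ and $M\geq1$ controls with exposures $A^1,\dots,A^M$, and has law
\begin{equation}\label{law}
P_{f,\mu}(a^0,\dots,a^M)=\frac{\mu(a^0)}{\langle f,\mu\rangle}\prod_{j=0}^M f(a^j).
\end{equation}
The scale of $\mu$ is immaterial. Equation \eqref{law} is exact if controls are drawn from the whole stratum. If they are drawn from its non-cases, it is exact with $f$ the exposure distribution among non-cases and $\mu$ the disease odds, which approximates risk for a rare disease as in \cite{tt}.

We observe the exposures in $n$ independent matched sets, each with its own unknown stratum. A test is \emph{valid} if it rejects with probability at most $\alpha$ whenever all $n$ strata satisfy the null hypothesis, and \emph{similar} if that probability always equals $\alpha$. A \emph{population} is a distribution on finitely many types of strata, from which each set independently draws its stratum. Its law is the corresponding mixture of \eqref{law}. A population is \emph{null} if all its strata satisfy the null hypothesis. If a population has the same law as a null population, then no valid test has power above $\alpha$ against it, whatever the value of $n$.

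\subsection{Failure of matched pairs}\label{pairs}

Let $A=(A_1,A_2)\in\{0,1\}^2$, with $f$ unrestricted. The null hypothesis is
\[
H_0:\ \mu(1,1)-\mu(1,0)-\mu(0,1)+\mu(0,0)=0,
\]
and RERI is the left side divided by $\mu(0,0)$. Consider three strata, with cells listed in the order $00,10,01,11$.
\begin{center}
\begin{tabular}{lcccc}\hline
Stratum & $f$ & Relative risks & G-E odds ratio & RERI\\\hline
I & $(2,1,3,2)/8$ & $(1,3,1,3)$ & $4/3$ & 0\\
II & $(2,3,1,2)/8$ & $(1,1,3,3)$ & $4/3$ & 0\\
III & $(2,2,2,2)/8$ & $(1,1.5,1.5,3)$ & $1$ & 1\\\hline
\end{tabular}
\end{center}
In all three, the case has exposure distribution $(2,3,3,6)/14$, and the control distribution in III is the average of those in I and II. An equal mixture of I and II therefore yields exactly the same matched pairs as III. The data show independent exposures among controls, a perfectly fitting conditional logistic model and a RERI of one, although no stratum in the mixture has any interaction.

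\subsection{Binary exposures}

Now take three controls, and keep only the sets whose four members occupy four different cells. In such a set the case occupies cell $a$ with probability $\mu(a)/\sum_b\mu(b)$. It is thus in cell $00$ or $11$ with probability
\[
\eta=\frac{\mu(0,0)+\mu(1,1)}{\sum_b\mu(b)},
\]
which is $1/2$ exactly when $H_0$ holds. The \emph{sign test} refers the number of such cases to the upper tail of the binomial distribution with probability $1/2$, randomizing at the critical value. Lower-tailed and two-sided versions are defined in the usual way.

To describe what is possible with two controls, let $a'$ and $a''$ be the two cells that differ from $a$ in one exposure. For a positive risk pattern $r$, put
\[
\Delta(r)=\max_a\{r(a)-r(a')-r(a'')\}.
\]

\noindent\textbf{Result 1.} \textit{Consider two binary exposures with unrestricted dependence.}
\begin{enumerate}\itshape
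\item[(a)] If $M=1$, every strictly positive distribution of $(A^0,A^1)$ is the law of a null population. Hence no valid test has power above $\alpha$ against any population.
\item[(b)] Let $M=2$. There is a valid test whose power tends to one under every population with common risk pattern $\mu\propto r$ and $\Delta(r)>0$. For every $r$ with $\Delta(r)<0$, some population with common risk pattern $r$ has the same law as a null population. If $r$ is strictly increasing in each exposure, the null risks can also be taken strictly increasing.
\item[(c)] If $M=3$, the sign test is similar. It is uniformly most powerful among similar tests against all sequences of strata with a common $\eta>1/2$.
\end{enumerate}

For strictly increasing $r$, the sign of $\Delta(r)$ is that of $\mathrm{RERI}-1$. The inequality $\mathrm{RERI}>1$ is the condition of VanderWeele and Robins \cite{vr} for sufficient cause interaction without a monotonicity assumption. Apart from the boundary $\Delta(r)=0$, which we do not treat, part (b) gives their condition a second meaning. Up to recoding of the exposures, it describes exactly the risk patterns that two controls can detect whatever the exposure distributions.

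Three controls also give an estimate. Let $n_a$ count the retained sets whose case is in cell $a$. Under sampling from a population, $n_a/n\to\E\{\kappa\mu(a)\}$, where $\kappa=6\prod_bf(b)/\langle f,\mu\rangle$ and the expectation is over strata. Therefore
\[
\frac{n_{11}-n_{10}-n_{01}+n_{00}}{n_{00}}\ \longrightarrow\ \frac{\E\{\kappa\,\mu(0,0)\,\mathrm{RERI}\}}{\E\{\kappa\,\mu(0,0)\}}\quad\text{almost surely}.
\]
The limit is an average of the stratum-specific RERIs with positive weights.

\section{A unified criterion for discrete exposures}\label{unified}

Suppose now that each stratum has an exposure distribution of the form
\[
f_\theta(a)\propto\exp\{\theta^{T}T(a)\},\qquad\theta\in\mathbb{R}^d,
\]
where $T$ is known and $\theta$ varies freely between strata. Independence and unrestricted dependence are both special cases. Let $c$ be a known function of $a$ taking both signs, and consider $H_0:\langle c,\mu\rangle=0$.

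Let $S=\sum_{j=0}^MT(A^j)$ be the \emph{total} of a matched set. Among all sequences $(a^0,\dots,a^M)$ with total $s$, let $q_s(a)$ be the proportion with $a^0=a$. By \eqref{law},
\begin{equation}\label{cond}
\Pr(A^0=a\mid S=s)=\frac{\mu(a)q_s(a)}{\langle q_s,\mu\rangle}.
\end{equation}
Given the total, the case thus behaves as if drawn from a stratum with known exposure distribution $q_s$. Call an attainable total $s$ \emph{informative} if $q_s(a)>0$ whenever $c(a)\neq0$, and define
\[
M^*=\min\{M\geq1:\text{an informative total exists}\}.
\]
Informative totals exist for all $M\geq M^*$, since appending a fixed control preserves the property. Put
\begin{equation}\label{Y}
w_s=\min_{a:\,c(a)\neq0}\frac{q_s(a)}{|c(a)|},\qquad Y=w_S\,\frac{c(A^0)}{q_S(A^0)}.
\end{equation}
Then $|Y|\leq1$ and $\E(Y\mid S)=w_S\langle c,\mu\rangle/\langle q_S,\mu\rangle$. For two binary exposures, the statistic $U$ of \cite{tt} is proportional to $c(A^0)/f(A^0)$, so $Y$ is its analogue with $q_S$ in place of $f$. The general sign test retains each set independently with probability $|Y|$, and applies the binomial test to the signs of $Y$ in the retained sets.

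\medskip
\noindent\textbf{Result 2.}
\begin{enumerate}\itshape
\item[(a)] If $M\geq M^*$, the sign test is similar for every $n$. Its power tends to one under every population with $\langle c,\mu\rangle>0$ in all strata.
\item[(b)] If $M<M^*$, every neighborhood of every null stratum $(\theta,\mu)$ supports three populations with the same law, in which $\langle c,\mu\rangle$ is respectively positive in all strata, zero in all strata and negative in all strata.
\end{enumerate}

Because part (b) is local, the failure of identification persists if one assumes that all exposure combinations are common, that risks are strictly monotone, or that strata are nearly alike. Randomization in part (a) is needed only for exactness. Under $H_0$ the $Y_i$ are independent, bounded and centered, so $\sum_iY_i/(\sum_iY_i^2)^{1/2}$ is asymptotically standard normal whenever $\sum_i\E Y_i^2\to\infty$.

With unrestricted dependence, $S$ is the table of cell counts and $q_S$ is the empirical distribution of the set. Then $M^*$ is one less than the number of nonzero coefficients of $c$. In particular, the $k$-way additive interaction of binary exposures \cite{katsoulis} requires $2^k-1$ controls. We next show how far restrictions on the dependence reduce this number.

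\section{More general exposures}

\subsection{Several binary exposures}

Let there be $k\geq2$ binary exposures, coded $\pm1$, and let $c$ have no zero coefficient. This covers the $k$-way interaction $c(a)=a_1\cdots a_k$. It also covers $c(a)=a_1a_2$, the two-way interaction averaged equally over the levels of the other exposures. The log odds ratio model $\omega A_1A_2$ of \cite{tt} extends to the pairwise model
\begin{equation}\label{ising}
f(a)\propto\exp\Big(\sum_l\theta_la_l+\sum_{\{l,m\}\in\Gamma}\omega_{lm}a_la_m\Big),
\end{equation}
where $\Gamma$ is a known graph and all coefficients are stratum-specific. Recall that a Hadamard matrix of order $L$ is an $L\times L$ matrix with entries $\pm1$ and orthogonal columns.

\medskip
\noindent\textbf{Result 3.}
\begin{enumerate}\itshape
\item[(a)] Let $\Gamma$ be complete and $L=4\lceil(k+1)/4\rceil$. Then $M^*\geq L-1$, with equality if a Hadamard matrix of order $L$ exists. For $k\equiv2$ or $3\pmod4$, equality holds only if such a matrix exists.
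\item[(b)] If $\Gamma$ has no edges, $M^*=1$. Otherwise $M^*\geq3$, with equality if and only if $\Gamma$ is 3-colorable.
\item[(c)] If $\log f$ is an arbitrary polynomial of degree at most $t$, where $2\leq t\leq k$, and $u=\lfloor t/2\rfloor$, then
\[
\sum_{j=0}^u\binom kj\ \leq\ M^*+1\ \leq\ 2(2k)^u.
\]
\end{enumerate}

By part (a), the formula $M^*=4\lceil(k+1)/4\rceil-1$ holds for all $k$ if and only if Hadamard matrices exist in all orders divisible by four, which is Hadamard's conjecture. They are known for all such orders below 2000 \cite{egan}, so the formula is unconditional for $k\leq1995$. For example, seven exposures require 127 controls under unrestricted dependence, seven under pairwise dependence and one under independence. Paley's matrices of order $p+1$, for primes $p\equiv3\pmod4$ \cite{paley}, and the prime number theorem in arithmetic progressions also give $M^*/k\to1$ unconditionally.

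A related quantity is the smallest sample for which the maximum likelihood estimate in \eqref{ising} can exist. That sample size is at most $k+1$ for all $k\geq3$ \cite{skalski}. Part (a) shows that testing additivity is subject to a further divisibility obstruction.

\subsection{Continuous exposures}

Finally, let $A\in\mathbb{R}^k$, $k\geq2$, be normal within each stratum, with arbitrary mean and nonsingular covariance matrix. Let $\mu$ be any bounded positive measurable function, and read \eqref{law} as a density. The coordinates $z=(a_3,\dots,a_k)$, if present, may be further exposures or unmatched covariates. The null hypothesis is that
\begin{equation}\label{rect}
\mu(x_1,y_1,z)-\mu(x_1,y_0,z)-\mu(x_0,y_1,z)+\mu(x_0,y_0,z)
\end{equation}
vanishes for all $x_0<x_1$, $y_0<y_1$ and $z$.

\medskip
\noindent\textbf{Result 4.} \textit{If $M\geq k+1$, there is a similar test whose power tends to one under every population in which \eqref{rect} is always positive. If $M\leq k$, every similar test rejects with probability exactly $\alpha$ under every sequence of strata.}
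\medskip

Two correlated normal exposures therefore again require three controls. With two controls, the sample mean and covariance confine the case to an ellipse. On almost every ellipse the functions $b_1(a_1)+b_2(a_2)$ are dense in $L^2$, so no nonzero contrast annihilates them. The same phenomenon governs uniqueness in the Dirichlet problem for the wave equation \cite{john}. The negative half of Result 4 is weaker than that of Result 2, since it does not exclude conservative tests.

\section{A numerical illustration}

Return to stratum III of Section~\ref{pairs}. With three controls, a set is informative with probability $3/32$, and $\eta=4/7$. The normal approximation shows that 80\% power at one-sided level 5\% takes about 300 informative sets, or 3200 sets in all. If G-E independence within strata is assumed, the sign test of Section~\ref{unified} applies to pairs. A quarter of them are informative, and about 1200 pairs give the same power.

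Under the null mixture of strata I and II, that paired test also rejects 80\% of the time. No diagnostic based on the pairs can reveal the problem, because their law is unchanged. The test with three controls rejects exactly 5\% of the time.

\section{Conclusion}

Matching can remove all modeling of covariate effects from a test of additive interaction, provided that the matched sets are large enough. For discrete exposures, the required size is determined by the model for their mutual dependence, and additional matched sets cannot compensate for too few controls in each. A study of two possibly dependent binary exposures needs at least three controls per case if main effects are to be left unrestricted.

The main limitation is that our thresholds concern the existence of a test. At $M=M^*$, informative sets can be rare, particularly with uncommon or numerous exposures. The most efficient division of a fixed budget between the number and the size of matched sets remains to be determined.

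\appendix
\section*{Appendix}

\paragraph{Proof of Result 1(a).}
The laws of null populations form a convex subset of the simplex of distributions of $(A^0,A^1)$. A convex set in finite dimensions has the same relative interior as its closure. It therefore suffices to approximate each point mass at a pair $(a,b)$ by laws of null strata.

If $a=b$, take $\mu$ constant and let $f$ concentrate at $a$. Otherwise choose $l$ with $a_l\neq b_l$, and take the additive risk $\mu(x)=\epsilon^2+I(x_l=a_l)$. Let $f$ be proportional to $1$ at $b$, to $\epsilon$ at $a$, and to $\epsilon^2$ elsewhere. Then $f\mu$ is of order $\epsilon$ at $a$ and $O(\epsilon^2)$ elsewhere. As $\epsilon\to0$, the case concentrates at $a$ and the control at $b$. $\square$

\paragraph{Proof of Result 1(b).}
Given that a set occupies the three cells $a,a',a''$, the case is at $a$ with probability $\mu(a)/\{\mu(a)+\mu(a')+\mu(a'')\}$. Under $H_0$ this is below $1/2$, because $\mu(a')+\mu(a'')-\mu(a)$ is the risk in the fourth cell. Four upper-tailed binomial tests at level $\alpha/4$, one for each $a$, thus give a valid test. If $\Delta(r)>0$, one of the four probabilities exceeds $1/2$, and the power tends to one.

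Now let $\Delta(r)<0$. Let $K$ be the set of positive additive risks, which is open in the three-dimensional space of additive functions. For each cell $b$, let $\mu_b$ be the unique additive function agreeing with $r$ outside $b$. If $a$ is opposite to $b$, then $\mu_b(b)=r(a')+r(a'')-r(a)>0$, so $\mu_b\in K$. If $r$ is strictly increasing, so is $\mu_b$, since its two risk differences are risk differences of $r$. In that case replace $K$ by its open subset of strictly increasing functions.

Let $\mathcal C$ be the set of laws of populations with risks in $K$. It is a convex subset of the affine space of signed measures of mass one that are symmetric in the two controls. For each $b$, choose six distributions $f_{b1},\dots,f_{b6}$ that vanish exactly at $b$, such that the matrices $f_{bi}f_{bi}^T$ span the symmetric matrices on the other three cells. This is possible because no nonzero quadratic form vanishes on the positive orthant. Define
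\[
P^*=\frac1{24}\sum_{b,i}P_{f_{bi},r}=\frac1{24}\sum_{b,i}P_{f_{bi},\mu_b}.
\]
By continuity, each $P_{f_{bi},\mu}$ with $\mu\in K$ lies in the closure $\overline{\mathcal C}$, and hence so does $P^*$.

We claim that $P^*$ is an interior point. If not, a supporting hyperplane gives a nonzero function $h(a^0,a^1,a^2)$, symmetric in its last two arguments, whose mean is zero under $P^*$ and nonnegative on $\overline{\mathcal C}$. Its mean is then zero under each of the 24 components of $P^*$. Consequently the linear functional
\[
\mu\ \mapsto\ \sum_{a^0,a^1,a^2}h(a^0,a^1,a^2)\,\mu(a^0)f_{bi}(a^0)f_{bi}(a^1)f_{bi}(a^2)
\]
is nonnegative on $K$ and zero at its interior point $\mu_b$. It must vanish on all additive functions. These take arbitrary values outside $b$, so
\[
\sum_{a^1,a^2}h(a^0,a^1,a^2)f_{bi}(a^1)f_{bi}(a^2)=0\qquad(a^0\neq b,\ i=1,\dots,6).
\]
By the choice of the $f_{bi}$, the function $h$ vanishes on every triple that avoids $b$. Every triple avoids some cell, so $h=0$, a contradiction.

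Thus $P^*$ is interior to $\overline{\mathcal C}$, and therefore to $\mathcal C$. Replace each $f_{bi}$ in the first expression for $P^*$ by a sufficiently close strictly positive distribution. This gives a population with common risk pattern $r$ whose law lies in $\mathcal C$. $\square$

\paragraph{Proof of Result 1(c).}
Under $H_0$, given which sets are retained, their cases fall in $\{00,11\}$ independently with probability $1/2$. The sign test is therefore similar.

Consider any similar test, and condition on the tables of cell counts $S_1,\dots,S_n$. Let $\pi_i$ be the conditional distribution of the $i$th case. Given its exposure, the order of the controls is uniform, so the conditional rejection probability is a function $\beta(\pi_1,\dots,\pi_n)$ that is affine in each argument. For fixed risks, the tables are complete and sufficient for $f_1,\dots,f_n$, as the model is a full exponential family. Hence $\beta=\alpha$ whenever all the $\pi_i$ arise from additive risks.

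If set $i$ occupies at most three cells, the $\pi_i$ arising from additive risks contain a relatively open subset of the simplex on those cells. Since $\beta$ is affine in each argument, the identity $\beta=\alpha$ extends to arbitrary $\pi_i$ for all such sets. If set $i$ occupies four cells, every positive $\pi_i$ giving mass $1/2$ to $\{00,11\}$ arises from an additive risk, namely $\pi_i$ itself.

Fix an alternative with common $\eta>1/2$. For a four-cell set, obtain $\pi_i^0$ by rescaling $\pi_i$ on $\{00,11\}$ and on $\{10,01\}$ so that each has mass $1/2$. For other sets put $\pi_i^0=\pi_i$. Then $\beta(\pi_1^0,\dots,\pi_n^0)=\alpha$. If there are $R$ four-cell sets and $B$ of them have their case in $\{00,11\}$, the likelihood ratio of the alternative to this distribution is $(2\eta)^B\{2(1-\eta)\}^{R-B}$, which increases with $B$. By the Neyman--Pearson lemma the sign test maximizes conditional power, and hence power. $\square$

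\paragraph{Proof of Result 2.}
(a) By \eqref{cond} and \eqref{Y}, the conditional probability given $S$ that a set is retained and has $A^0=a$ is $w_S|c(a)|\mu(a)/\langle q_S,\mu\rangle$. A retained set therefore has positive sign with probability
\[
\frac12+\frac{\langle c,\mu\rangle}{2\langle|c|,\mu\rangle}.
\]
This proves similarity. When $M\geq M^*$, retention has positive probability in every stratum, and the law of large numbers gives the statement on power.

(b) Let $O$ be an open neighborhood of the given null stratum, and let $\mathcal L$ be the linear span of the laws of null strata in $O$. We first show that $\mathcal L$ contains the law of every stratum, null or not.

Suppose $h$ has mean zero under all null strata in $O$. Let $H_s(a)$ be the sum of $h$ over sequences with total $s$ and $a^0=a$. Up to a positive factor, the mean of $h$ under $(\theta,\mu)$ is
\begin{equation}\label{exp}
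\sum_s\exp(\theta^Ts)\,\langle H_s,\mu\rangle.
\end{equation}
The exponentials for distinct $s$ are linearly independent on any open set of values of $\theta$. Thus $\langle H_s,\mu\rangle=0$ on a relatively open subset of the hyperplane $\langle c,\mu\rangle=0$, and $H_s=\lambda_sc$ for some scalar $\lambda_s$. Since $s$ is not informative, there is a cell with $c(a)\neq0$ and $q_s(a)=0$. At that cell $H_s(a)$ is an empty sum, so $\lambda_s=0$. Hence \eqref{exp} vanishes for all $(\theta,\mu)$. Every linear functional that annihilates $\mathcal L$ thus annihilates all laws, which proves the claim.

Choose null strata $(\theta_j,\mu_j)$, $j=1,\dots,J$, in $O$ whose laws $P_j$ form a basis of $\mathcal L$, and put $\bar P=J^{-1}\sum_jP_j$. Let $P_j^\epsilon\in\mathcal L$ be the law of $(\theta_j,\mu_j+\epsilon c)$. For small $|\epsilon|$ these strata lie in $O$ and their laws still form a basis, so
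\[
\bar P=\sum_jv_j(\epsilon)P_j^\epsilon,\qquad v_j(\epsilon)\to1/J\ \text{ as }\epsilon\to0.
\]
The coefficients are positive for small $|\epsilon|$, and they sum to one because all the laws have mass one. They define a population with law $\bar P$ in which every stratum has contrast $\epsilon\langle c,c\rangle$. Taking $\epsilon$ positive, zero and negative completes the proof. $\square$

\paragraph{Proof of Result 3.}
Write $N=M+1$. In all three parts, the components of $T$ are products of distinct exposures. Reversing the sign of one exposure in every member of a set preserves a total of zero, and such reversals can move the case to any cell. Hence a total of zero is informative whenever it is attainable.

(a) Suppose a Hadamard matrix of order $N\geq k+1$ exists. Change the signs of rows so that its first column is constant, and use $k$ other columns as the exposures of $N$ subjects. The total is zero, so $M^*\leq N-1$.

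For the lower bound, let $s$ be informative. For a set with total $s$, let $X$ be the $N\times(k+1)$ matrix with rows $(1,a^j)$. The matrix $G=X^TX$ is the same for all such sets. Select any $\nu$ columns, number them $1,\dots,\nu$, and define
\[
Q(b)=\sum_{l<m\leq\nu}G_{lm}b_lb_m,\qquad b\in\{-1,1\}^\nu.
\]
Then $\nu N+2Q(b)=\sum_j(\sum_lX_{jl}b_l)^2$. Because $s$ is informative, for each $b$ we may choose $X$ with a row equal to $b$ or $-b$ on the selected columns. That row contributes $\nu^2$. If $\nu$ is odd, every other row contributes at least one, as in the gap inequalities of \cite{laurent}. Thus, for every $b$,
\begin{equation}\label{gap}
2Q(b)\geq\begin{cases}-\nu(N-\nu),&\nu\text{ even},\\-(\nu-1)(N-\nu-1),&\nu\text{ odd}.\end{cases}
\end{equation}
The average of $Q$ over $b$ is zero. Hence $N\geq\nu+1$ for odd $\nu\geq3$. Moreover, if the right side of \eqref{gap} is zero, then $Q$ vanishes identically and the selected columns are orthogonal. We also use
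\begin{equation}\label{mod}
N+\tau(b)=\sum_j(b_1X_{j1}+b_2X_{j2})(b_1X_{j1}+b_3X_{j3})\equiv0\pmod4,
\end{equation}
where $\tau(b)=G_{12}b_1b_2+G_{13}b_1b_3+G_{23}b_2b_3$.

If $L=4$, taking $\nu=3$ gives $N\geq L$. If $L\geq8$, take $\nu=L-3\leq k+1$, so that $\nu\equiv1\pmod4$. We must exclude $N=\nu+1$ and $N=\nu+2$.

If $N=\nu+1$, the selected columns are orthogonal and $\tau=0$. This contradicts \eqref{mod}, since $N\equiv2\pmod4$.

If $N=\nu+2$, then \eqref{gap} gives $Q\geq-(\nu-1)/2$, and \eqref{mod} gives $\tau\equiv1\pmod4$. As $\tau$ averages to zero, we can choose $b_1,b_2,b_3$ with $\tau\leq-3$. Split the other $\nu-3$ selected columns into pairs. Every $G_{lm}$ is odd because $N$ is odd, so signs within each pair can be chosen with $G_{lm}b_lb_m\leq-1$. Now multiply the triple and each pair by independent fair signs. Terms within these blocks are unchanged and terms between blocks have mean zero. Therefore
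\[
\E Q\leq-3-\frac{\nu-3}2<-\frac{\nu-1}2,
\]
a contradiction. Hence $N\geq L$.

Finally, suppose $N=L$ and $k+1$ equals $L$ or $L-1$. With $\nu=k+1$, the right side of \eqref{gap} is zero, so $X^TX=LI$. If $k+1=L$, then $X$ is a Hadamard matrix. If $k+1=L-1$, then $I-XX^T/L$ is a projection of rank one with all diagonal entries $1/L$. It equals $zz^T/L$ for a vector $z$ of signs, and appending $z$ to $X$ gives a Hadamard matrix.

(b) With no edges, the pair $(a,-a)$ has total zero. If $\{l,m\}$ is an edge, the total determines the $2\times2$ table of exposures $l$ and $m$ within the set. For an informative total this table has no empty cell, so $N\geq4$. If $N=4$, each cell occurs once, so the two exposure columns have sum zero and are orthogonal. Up to sign there are only three vectors in $\{-1,1\}^4$ with sum zero, and they are mutually orthogonal. Labeling each non-isolated vertex by its vector gives a proper 3-coloring. Conversely, assigning these vectors according to a proper 3-coloring gives a set of four subjects with total zero.

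(c) The lower bound adapts the argument for Rao's bound on orthogonal arrays \cite{rao}. Let $B=\sum_{j\leq u}\binom kj$, and for $b\in\{-1,1\}^k$ put
\[
p_b(a)=\Big(\sum_{|J|\leq u}\ \prod_{l\in J}a_lb_l\Big)^2.
\]
This is nonnegative and has degree at most $t$ in $a$, so $\sum_jp_b(a^j)$ depends only on the total. For an informative total it is at least $p_b(b)=B^2$. The average of $p_b(a)$ over $b$ is $B$, and hence $NB\geq B^2$.

For the upper bound we use the following construction \cite{abi}: if $2u+1\leq2^d-1$, there are $2^d-1$ fair signs on a uniform sample space of size $2^{du+1}$, any $2u+1$ of which are independent. Take $d=\lceil\log_2(k+1)\rceil$, keep $k$ of the signs, and regard the sample points as subjects. Their total is zero, and $N=2^{du+1}\leq2(2k)^u$. $\square$

\paragraph{Proof of Result 4.}
Let $S=(\bar A,V)$ consist of the mean and the centered sum of squares and products matrix of the $M+1$ exposure vectors. First take $\mu$ constant and $M\geq k$. Then $S$ is complete and sufficient, and $V$ has a nonsingular Wishart distribution. Given $S$, the centered data matrix multiplied by $V^{-1/2}$ is a uniformly distributed orthonormal $k$-frame in the $M$-dimensional space of vectors with sum zero. Its row for the case gives
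\begin{equation}\label{sphere}
A^0=\bar A+\{M/(M+1)\}^{1/2}V^{1/2}Z,
\end{equation}
where $Z$ is distributed as the first $k$ coordinates of a uniform point on the unit sphere of $\mathbb{R}^M$. For general $\mu$, this conditional law is reweighted by $\mu(A^0)$, as in \eqref{cond}.

Suppose $M\geq k+1$. Then $Z$ has density proportional to $(1-\|z\|^2)^{(M-k-2)/2}$ on the open unit ball. Thus \eqref{sphere} has a known density $q_S$, positive on an open ellipsoid centered at $\bar A$. Condition further on $|A_1^0-\bar A_1|$, $|A_2^0-\bar A_2|$ and $A_3^0,\dots,A_k^0$. The case lies at one of the four corners of a rectangle, with probabilities proportional to $\mu q_S$. Apply \eqref{Y} to these corners, with $c$ the sign of $(a_1-\bar A_1)(a_2-\bar A_2)$. With positive probability all four corners lie in the ellipsoid, so retention has positive probability. As in Result 2(a), a retained set has positive sign with probability $1/2$ under the null hypothesis, and with larger probability if \eqref{rect} is always positive. The sign test has the stated properties.

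For the converse it suffices to take $M=k$, since controls can be ignored. Let $h$ be a bounded function of one matched set with mean zero under every null stratum. Let $H=\E(h\mid S,A^0)$, with this and the following expectations taken under constant risk. For each fixed null risk $\mu$, completeness gives
\[
\E\{\mu(A^0)H\mid S\}=0\quad\text{almost surely}.
\]
Apply this to the countable family consisting of $\mu=1$ and $\mu=1+I_R$, where $R$ is a box with rational endpoints in the coordinates $(a_l,a_3,\dots,a_k)$, for $l=1$ or $2$. It follows that
\begin{equation}\label{orth}
\E(H\mid S,A_l^0,A_3^0,\dots,A_k^0)=0,\qquad l=1,2.
\end{equation}

Now $Z$ is uniform on the unit sphere of $\mathbb{R}^k$. Given $S$ and $A_3^0,\dots,A_k^0$, it is uniform on a circle, almost surely of positive radius. We may therefore write
\[
A_1^0=m_1+\sigma_1\cos\phi,\qquad A_2^0=m_2+\sigma_2\cos(\phi-\gamma),
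\]
where $\phi$ is uniform on $[0,2\pi)$, the quantities $m_l$ and $\sigma_l>0$ are fixed by the conditioning, and $\cos\gamma$ is the sample partial correlation of the first two exposures given the rest. Since $\gamma$ has a continuous distribution, $\gamma/\pi$ is almost surely irrational.

By \eqref{orth}, $H$ is orthogonal, as a function of $\phi$, to every bounded function of $\cos\phi$ and every bounded function of $\cos(\phi-\gamma)$. These include $\cos j\phi$ and $\cos j(\phi-\gamma)$ for all integers $j\geq0$. As $\sin j\gamma\neq0$ for $j\geq1$, all Fourier coefficients of $H$ vanish. So $H=0$ almost surely, and $h$ has mean zero under every stratum.

Finally, let $\psi$ be a similar test based on $n$ sets. Suppose its rejection probability is $\alpha$ whenever the first $i-1$ strata are arbitrary and the others are null; for $i=1$ this is similarity. Fix all strata except the $i$th, and integrate $\psi-\alpha$ over the corresponding sets. The resulting function of set $i$ has mean zero under every null stratum, and therefore under every stratum. Induction on $i$ completes the proof. $\square$

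\end{document}
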